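# An Ergodic Theorem for Quantile-Level-Driven Policies

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A quantile-level-driven policy chooses actions from the state and from the rank of the accumulated cost within the cost distribution that the policy itself generates. We ask what this self-referential loop does over a long horizon. The law of large numbers fails: even in a two-state environment with positive transition probabilities, the average cost can converge to a random limit. We prove an ergodic theorem that identifies the limit law, for arbitrary measurable policies, through an orthogonal projection onto a convex cone. Under uniform mixing, its quantile function is the slope of the convex minorant of an explicit curve. If the levels are obtained by ranking $N$ parallel episodes of length $T$, the Wasserstein error is $O(T^{-1/2}+N^{-1/4})$, and both exponents are sharp. Consequently, time-homogeneous quantile-level-driven policies solve risk-constrained problems to within $O(\sqrt T)$ of the best history-dependent policy, for every square-integrable distortion density.

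## KEYWORDS

Constrained Markov Decision Process, Distortion Risk, Ergodic Theorem, Rank-Based Interaction

## 1 INTRODUCTION

An agent under a risk constraint benefits from knowing how much cost it has already incurred. The usual approach adds the remaining budget to the state [14]. Yang, Jin, Tang and Fan [19] instead give the policy the *quantile level* of the accumulated cost among the trajectories that reach the same state.

However, this level is not an ordinary state variable. The policy determines the cost distribution, the distribution determines the levels, and the levels determine the actions. The analysis in [19, Assumption 4.1] treats state and level together as an irreducible aperiodic Markov chain with a stationary distribution. If that picture described a long episode, the average cost would converge to a constant, and all distortion risks would agree to first order.

This paper asks whether the average cost converges at all, and to what. With one state, the process resembles a rank-based particle system, whose speeds are given by a convex hull [6, 12]. With several states, ranks are computed separately in each state and control the transitions between states, so those results do not apply. Our contributions are the following.

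- We prove that the average cost converges in law whenever the state distribution converges, and we identify the limit (Theorem 4.2). Under uniform mixing we give a formula for it (Theorem 4.4). The policy need not be continuous or monotone in the level.
- We prove a convergence rate that also covers a critic-free implementation with $N$ parallel episodes (Theorem 5.1). It requires no relation between $N$ and $T$, and both exponents are optimal.
- We show that these policies approximately reproduce the reward and the whole cost distribution of any history-dependent policy. This gives the optimal value of the problem posed in [19] up to $O(\sqrt T)$ (Theorems 5.2 and 5.3).

## 2 PROBLEM FORMULATION

Consider finite state and action spaces $\mathcal S,\mathcal A$, a transition kernel $p$, an initial state $s_0$, and reward and cost functions $r,c:\mathcal S\times\mathcal A\to[0,1]$. Write $C_t=\sum_{j<t}c(s_j,a_j)$ and $R_t=\sum_{j<t}r(s_j,a_j)$.

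**Definition 2.1 (after [19, Definition 2.1]).** A *quantile-level-driven policy* is a measurable map $\pi:\mathcal S\times(0,1)\to\Delta(\mathcal A)$. It draws $a_t\sim\pi(\cdot|s_t,\tau_t)$, where
$$\tau_t=(1-U_t)\,F_t(C_t-\,|\,s_t)+U_t\,F_t(C_t\,|\,s_t).$$
Here $F_t(\cdot|s)$ is the distribution function of $C_t$ given $s_t=s$ under $\pi$ itself, and the $U_t$ are independent uniform variables on $(0,1)$.

The process is well defined by induction on $t$. We have fixed two conventions: levels refer to the exact distribution at time $t$, and ties are broken uniformly, including at $t=0$. Let $q_t(s,\cdot)$ be the quantile function of $F_t(\cdot|s)$. By the distributional transform [13], $\tau_t$ is uniform given $s_t$, and $C_t=q_t(s_t,\tau_t)$ almost surely.

A *rule* is a map $\sigma:\mathcal S\to\Delta(\mathcal A)$, with transition matrix $P_\sigma$. Since $\tau_t$ is uniform, $(s_t,a_t)$ has the same law as under the *averaged rule* $\bar\pi(a|s)=\int_0^1\pi(a|s,\tau)d\tau$. In particular, $s_t$ has law $\mu_t=\delta_{s_0}P_{\bar\pi}^t$. Our ergodic theorem needs only the following assumption, which holds whenever $P_{\bar\pi}$ is aperiodic.

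**Assumption 2.2.** The laws $\mu_t$ converge to a law $\mu$.

The quantitative results use a stronger condition. We write $|\cdot|_1$ for the $\ell^1$ norm on $\mathbb R^{\mathcal S}$.

**Assumption 2.3 (Uniform mixing).** There is an integer $H\ge1$ such that $|zP_{\sigma_1}\cdots P_{\sigma_H}|_1\le\frac12|z|_1$ for all rules $\sigma_1,\dots,\sigma_H$ and all $z\in\mathbb R^{\mathcal S}$ with zero sum.

Each rule $\sigma$ then has a unique stationary law $\mu_\sigma$ and a long-run mean cost $y_\sigma$.

Let $g\in L^2(0,1)$ be a probability density, and let $\Phi_g[C]=\int_0^1F_C^{-1}(\tau)g(\tau)d\tau$. The Risk-Aware Constrained Optimization (RACO) problem of [19], with threshold $d$ per step, is
$$\text{maximize }\ \mathbb E R_T\quad\text{subject to}\quad \Phi_g[C_T]\le Td.\tag{1}$$
Let $W_p$ denote Wasserstein distance. By Cauchy–Schwarz, $\Phi_g$ is $\|g\|_2$-Lipschitz for $W_2$. The symbol $\lesssim$ hides an absolute constant.

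## 3 FAILURE OF THE LAW OF LARGE NUMBERS

Consider a machine that is healthy ($s=0$) or worn ($s=1$). The agent services it ($a=0$) or skips the service ($a=1$). The next state equals $a$ with probability $7/8$, and the cost is $c(s,a)=(2s+1-a)/3$. Assumption 2.3 holds with $H=3$.

Skipping is the cheaper action in both states. A seemingly cautious policy therefore skips exactly when $\tau>1/2$, that is, when it has spent more than the median. Its averaged rule tosses a fair coin, and under that rule $C_T/T\to1/2$ almost surely.

The two policies have identical state-action laws at every time. Nevertheless, under the quantile-level-driven policy, $C_T/T$ converges almost surely to a random variable with the following law (Sec. 7.1).

| Limit of $C_T/T$ | $5/12$ | $1/2$ | $7/12$ |
|---|---|---|---|
| Probability | $2/7$ | $3/7$ | $2/7$ |

One threshold at the median has created three permanent classes of trajectories. The mean of the worst 10% of costs is asymptotically $7T/12$, against $T/2$ for the coin.

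## 4 THE LONG-RUN COST DISTRIBUTION

### 4.1 Invariant Cone and Ergodic Theorem

Equip $\mathcal S\times(0,1)$ with $\nu=\mu\otimes\mathrm{Leb}$. Norms $\|\cdot\|_p$, inner products and laws of functions on this space refer to $\nu$. A *profile* is a function $f\in L^2(\nu)$ that is nondecreasing in $\tau$ for each $s$.

Draw $(S,U)\sim\nu$, $A\sim\pi(\cdot|S,U)$ and $S'\sim p(\cdot|S,A)$. Then $S'\sim\mu$. For a square-integrable random variable $Y$ on this space, let $\mathrm{Sort}(Y)$ be the profile of conditional quantile functions of $Y$ given $S'$. Define
$$\mathcal Tf=\mathrm{Sort}\big(f(S,U)+c(S,A)\big),\qquad \mathcal Rf=\mathrm{Sort}\big(f(S,U)\big),\qquad \mathcal K=\{k:\mathcal Rk=k\}.$$
The operator $\mathcal T$ is a backward distributional Bellman operator in which the actions respond to the distribution being updated. The operator $\mathcal R$ is its cost-free version. A profile $k$ belongs to $\mathcal K$ exactly when
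$$(S',k(S,U))\overset D=(S,k(S,U)).\tag{2}$$

**Lemma 4.1.** *For $p\in\{1,2\}$, $\|\mathrm{Sort}(Y)-\mathrm{Sort}(Y')\|_p^p\le\mathbb E|Y-Y'|^p$. Hence $\mathcal T$ and $\mathcal R$ are nonexpansive in both norms, and $\|\mathcal Tf-\mathcal Rf\|_1\le1$. The set $\mathcal K$ is a closed convex cone. It contains all constants and is preserved by clipping values to $[0,1]$.*

The proof is in Appendix A.1. Put $\bar c(s,\tau)=\sum_a\pi(a|s,\tau)c(s,a)$, and let
$$b=\text{the orthogonal projection of }\bar c\text{ onto }\mathcal K\text{ in }L^2(\nu).$$
Clipping shows that $0\le b\le1$. We set $b=0$ at states with $\mu(s)=0$. Let $\Lambda$ be the law of $b$, and let $Q$ be its quantile function.

**Theorem 4.2 (Ergodic theorem).** *For every quantile-level-driven policy satisfying Assumption 2.2,*
$$\mathbb E\,\big|C_T/T-b(s_T,\tau_T)\big|^2\to0.$$
*In particular, the law of $C_T/T$ converges to $\Lambda$ in $W_2$, and $\Phi_g[C_T]/T\to\int_0^1gQ$.*

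The classical mean ergodic theorem projects onto a subspace of invariant functions. Here re-ranking makes the dynamics nonlinear, and a cone takes the place of that subspace. The theorem also tells us when the splitting of Sec. 3 cannot occur.

**Corollary 4.3.** *The mean of $\Lambda$ is $y=\langle\bar c,1\rangle$, and $\Lambda=\delta_y$ if and only if $\langle k,\bar c-y\rangle\le0$ for all $k\in\mathcal K$. In particular, suppose that $h$ solves the Poisson equation of the averaged rule,*
$$y+h(s)=\sum_a\bar\pi(a|s)h(s,a),\qquad h(s,a):=c(s,a)+\sum_{s'}p(s'|s,a)h(s').$$
*If $\sum_a\pi(a|s,\tau)h(s,a)$ is nonincreasing in $\tau$ for each $s$, then $\Lambda=\delta_y$.*

Both proofs are in Appendix A.2. Being more cautious at higher levels thus prevents splitting when caution is measured by $h(s,a)$. Sec. 3 shows that measuring it by the immediate cost is not enough.

### 4.2 The Layered Cost Curve

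Let $\mathcal S_+$ be the support of $\mu$. A vector $u\in[0,1]^{\mathcal S_+}$ describes the subpopulation formed by the lowest fraction $u(s)$ of each state $s$. Its *mass* is $\sum_s\mu(s)u(s)$. After one step, it makes up the fraction
$$(Gu)(s')=\frac1{\mu(s')}\sum_{s}\mu(s)\int_0^{u(s)}\sum_a\pi(a|s,\tau)p(s'|s,a)\,d\tau$$
of state $s'$.

**Theorem 4.4.** *Under Assumption 2.3, for each $m\in[0,1]$ the map $G$ has exactly one fixed point $M(m)$ of mass $m$. The curve $M$ is continuous and coordinatewise nondecreasing. Define*
$$L(m)=\sum_s\mu(s)\int_0^{M(m)(s)}\bar c(s,\tau)\,d\tau .$$
*Then $Q=(\operatorname{conv}L)'$ almost everywhere, where $\operatorname{conv}L$ is the greatest convex minorant of $L$.*

The value $L(m)$ is the cost per step of a bottom class of mass $m$ whose members are never exchanged with the rest. Taking the minorant merges a lower layer with a higher one when the lower layer spends faster.

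Call $\pi$ a *threshold policy* if, in each state, it is constant on each of finitely many intervals of levels, called *bands*.

**Corollary 4.5.** *Under Assumption 2.3, let $\pi$ be a threshold policy with $J$ interior thresholds in total over all states. Then $\Lambda$ is supported on at most $J+1$ points, and $C_T/T$ converges almost surely.*

Both proofs are in Appendix A.3. They give the following exact procedure for computing $\Lambda$.

1. Give each band of length $\ell$ in state $s$ the mass $\mu(s)\ell$.
2. Let $\sigma$ be the rule that uses the lowest unexhausted band in each state, chosen arbitrarily where none remains.
3. Remove mass $w\mu_\sigma$ from these bands, with $w$ as large as possible. Append to $L$ a segment of length $w$ and slope $y_\sigma$.
4. Repeat steps 2–3 until no mass remains, and take the convex minorant.

## 5 FINITE HORIZONS AND CONSTRAINED OPTIMIZATION

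### 5.1 Convergence Rate and Critic-Free Implementation

Levels can be obtained without a model or a critic. Run $N$ episodes in parallel from $s_0$. At each time, sort the episodes in each state by accumulated cost, breaking ties uniformly. The $i$-th of $n$ episodes in a state receives a uniform level in $(\frac{i-1}n,\frac in)$. Given the ranking, levels, actions and transitions are drawn independently across episodes.

Let $\Lambda_T^N$ be the empirical law of the $N$ average costs at time $T$. For $N=\infty$, let it be the law of $C_T/T$ under Definition 2.1.

**Theorem 5.1.** *Under Assumption 2.3, for every quantile-level-driven policy, every $T\ge1$ and every $N\in\mathbb N\cup\{\infty\}$,*
$$\mathbb E\,W_2^2(\Lambda^N_T,\Lambda)\ \lesssim\ \frac HT+\frac{H^3}{T^2}+H^2\sqrt{\frac{|\mathcal S|}N}.$$
*The expected reward of each episode does not depend on $N$.*

The proof is in Appendix A.4. By symmetry and convexity of $W_2^2$, the bound also holds for the law of a single episode's average cost. The last term does not grow with $T$, so a fixed number of episodes serves arbitrarily long horizons. For $N=\infty$, the bound is independent of the numbers of states and actions.

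### 5.2 Solving RACO

Splitting can also be used deliberately. It lets a policy that sees neither the time nor the numerical cost imitate an arbitrary policy.

**Theorem 5.2.** *Under Assumption 2.3, for every $T$ and every history-dependent policy $\pi'$, there is a threshold policy $\pi$ with*
$$\big|\mathbb E^\pi R_T-\mathbb E^{\pi'}R_T\big|+W_2\big(\mathrm{Law}^\pi(C_T),\mathrm{Law}^{\pi'}(C_T)\big)\lesssim H\sqrt{|\mathcal S|T}.$$

Let $\Gamma$ be the polytope of stationary state-action laws $\rho(s,a)=\mu_\sigma(s)\sigma(a|s)$. The reward-cost frontier $V(y)=\max\{\rho\cdot r:\rho\in\Gamma,\ \rho\cdot c=y\}$ is concave and piecewise linear on an interval $[y_-,y_+]$. Define
$$v_g(d)=\max\Big\{\int_0^1V(\varphi(m))\,dm\ :\ \varphi:(0,1)\to[y_-,y_+]\text{ nondecreasing},\ \int_0^1g\varphi\le d\Big\}.$$
For $g\equiv1$, Jensen's inequality gives the risk-neutral value $v_1(d)=\max_{y\le d}V(y)$.

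**Theorem 5.3.** *Under Assumption 2.3, fix $g$ and $d>y_-$. As $T\to\infty$, the optimal value of (1) is $Tv_g(d)+O(\sqrt T)$, both over all history-dependent policies and over quantile-level-driven policies. Over Markov policies, even time-dependent ones, it is $Tv_1(d)+O(\sqrt T)$.*

Both proofs are in Appendix A.5. If $g$ is nondecreasing, as for CVaR, Chebyshev's integral inequality gives $\int g\varphi\ge\int\varphi$, so $v_g=v_1$. The gain from quantile levels is then $O(\sqrt T)$. For other distortions it can be linear in $T$ (Sec. 7.3).

## 6 RELATED WORKS

The policy class and problem (1) come from Yang et al. [19]. Other approaches augment the state with the accumulated cost itself [9, 14]. Their policy inputs do not depend on the policy's own distribution, so the question studied here does not arise.

The closest mathematical works concern rank-based particles of a single type. Jourdain and Reygner [6] compare rank-based diffusions with the sticky particles of Brenier and Grenier [2] through a quadratic estimate. Their mean-field limit is studied in [5], and the formation of separate clouds is surveyed in [12]. Natile and Savaré [10] describe sticky particles by projection onto monotone functions. Stolyar [15, 16] studies traveling waves and stationary limits for jump rates that decrease with the quantile. The one-state case of Theorem 4.4 is a discrete-time version of this known picture, and our energy estimate is modeled on [6]. What is new is the controlled Markov state. It requires the cone $\mathcal K$, the curve $M$, and a proof that the cost profile stays near $\mathcal K$.

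For two types, Touzo and Le Doussal [17] analyze run-and-tumble particles with rank interactions. Banerjee and Nguyen [1] allow rank-dependent switching and prove a finite-time mean-field limit, together with traveling waves in a special case. Their interaction differs from ours, so neither result contains the other. We know of no earlier long-run limit theorem for an arbitrary finite number of types with arbitrary measurable dependence on the within-type rank. General particle bounds such as [18, Proposition 2.1] sum products of Lipschitz constants, and so grow with time for maps that are only nonexpansive.

Theorems on nonexpansive maps [7, 11] give the existence of $\lim\mathcal T^n0/n$, but not the cone formula or a rate. Sec. 5.2 borrows the idea of optimizing over quantile functions from [4], and the closeness of empirical frequencies to $\Gamma$ from [8]. The procedure in Sec. 4.2 resembles the splitting of occupation measures in [3].

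## 7 EXAMPLES

### 7.1 Deferred Maintenance

In the environment of Sec. 3, $\mu=(\frac12,\frac12)$ and each of the four bands has mass $\frac14$. The procedure of Sec. 4.2 runs as follows.

| Actions in states $0,1$ | $\mu_\sigma$ | Length $w$ | Slope $y_\sigma$ |
|---|---|---|---|
| service, service | $(7/8,1/8)$ | $2/7$ | $5/12$ |
| skip, service | $(1/2,1/2)$ | $3/7$ | $1/2$ |
| skip, skip | $(1/8,7/8)$ | $2/7$ | $7/12$ |

The slopes increase, so $L$ is convex and $\Lambda$ is the law stated in Sec. 3. Here $h(s)=2s/3$ and $h(s,1)-h(s,0)=1/6$. By Corollary 4.3, the opposite policy, which skips exactly when $\tau\le1/2$, has $\Lambda=\delta_{1/2}$.

### 7.2 Sharpness of Theorem 5.1

**The term $H/T$.** Take $N=\infty$, one action, states $\{0,1\}$, cost $c(s)=s$, and switching probability $1/(2H)$. Assumption 2.3 holds because $(1-1/H)^H\le1/2$. We have $\Lambda=\delta_{1/2}$, and $T\,W_2^2(\Lambda_T^\infty,\Lambda)$ tends to the asymptotic variance $(2H-1)/4$.

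**The exponent of $N$.** Take two states, with the next state uniform regardless of the current state and action. Let $c(s,a)=a\in\{0,1\}$, and play $1$ exactly when $\tau>1/2$. Then $H=1$, $L(m)=(m-\frac12)^+$, and $\Lambda$ is uniform on $\{0,1\}$.

We may break ties using one uniformly random order on all $N$ episodes. At a time $t\ge1$, consider the episode of overall rank $j$. The numbers of episodes below and above it in its own state are independent, with laws $\mathrm{Bin}(j-1,\frac12)$ and $\mathrm{Bin}(N-j,\frac12)$, and are independent of the costs. It therefore plays $1$ with probability
$$\beta_j=\mathbb P(B>N-j)+\tfrac12\mathbb P(B=N-j),\qquad B\sim\mathrm{Bin}(N-1,\tfrac12).$$

Let $C_t^{(j)}$ be the sorted costs. The expectation of $\sum_j(C^{(j)}_t-t\beta_j)^2$ grows by at most $N$ per step: the cross terms have mean zero, and re-sorting cannot increase the sum because $\beta_j$ is nondecreasing. Hence $\Lambda^N_T\to\frac1N\sum_j\delta_{\beta_j}$ in mean-square $W_2$.

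By the central limit theorem, for large $N$ we have $\beta_j\in[\frac14,\frac34]$ whenever $|j-N/2|\le\sqrt N/4$. Thus, for large $N$,
$$\lim_{T\to\infty}\mathbb E\,W_2^2(\Lambda^N_T,\Lambda)\ge\frac1{48\sqrt N}.$$

### 7.3 A Linear Gain over Markov Policies

Take one state, $r=c=a\in\{0,1\}$, $d=1/4$, and the risk-seeking density $g=2\cdot\mathbf 1_{(0,1/2)}$ from the family suggested in [19]. Then $v_1(d)=1/4$, whereas $v_g(d)=5/8$. The latter is attained asymptotically by playing $1$ with probability $1/4$ below the median and always above it.

## 8 CONCLUSION AND DISCUSSION

The long-run cost of a quantile-level-driven policy is described by the projection of its one-step cost onto an invariant cone. This explains when trajectories split into classes, and it determines the first-order value of RACO.

Three questions remain. We prove almost sure convergence only for threshold policies under uniform mixing. We do not know the best dependence on $H$ and $|\mathcal S|$ in the finite-$N$ term. Finally, our results concern exact levels and levels from parallel episodes. They do not cover a learned critic that pools different time steps.

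## REFERENCES

[1] S. Banerjee and A. Nguyen. 2026. Flocking with multiple types: competition, fluid limits and traveling waves. arXiv:2605.11279.

[2] Y. Brenier and E. Grenier. 1998. Sticky particles and scalar conservation laws. *SIAM J. Numer. Anal.*

[3] E. Feinberg and U. Rothblum. 2012. Splitting randomized stationary policies in total-reward Markov decision processes. *Math. Oper. Res.*

[4] X. D. He and X. Y. Zhou. 2011. Portfolio choice via quantiles. *Math. Finance.*

[5] B. Jourdain and J. Reygner. 2012. Propagation of chaos for rank-based interacting diffusions and long time behaviour of a scalar quasilinear parabolic equation. arXiv:1211.4818.

[6] B. Jourdain and J. Reygner. 2013. The small noise limit of order-based diffusion processes. arXiv:1307.0490.

[7] E. Kohlberg and A. Neyman. 1981. Asymptotic behavior of nonexpansive mappings in normed linear spaces. *Israel J. Math.*

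[8] S. Mannor and J. Tsitsiklis. 2005. On the empirical state-action frequencies in Markov decision processes under general policies. *Math. Oper. Res.*

[9] M. Moghimi and B. Avila Pires. 2026. Utility-constrained policy optimization. arXiv:2606.14029.

[10] L. Natile and G. Savaré. 2009. A Wasserstein approach to the one-dimensional sticky particle system. *SIAM J. Math. Anal.*

[11] A. Pazy. 1971. Asymptotic behavior of contractions in Hilbert space. *Israel J. Math.*

[12] J. Reygner. 2017. Long time behaviour and mean-field limit of Atlas models. arXiv:1705.08140.

[13] L. Rüschendorf. 2009. On the distributional transform, Sklar's theorem, and the empirical copula process. *J. Statist. Plann. Inference.*

[14] A. Sootla et al. 2022. Sauté RL: almost surely safe reinforcement learning using state augmentation. In *ICML*.

[15] A. Stolyar. 2020. Large-scale behavior of a particle system with mean-field interaction: traveling wave solutions. arXiv:2004.00177.

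[16] A. Stolyar. 2022. A particle system with mean-field interaction: large-scale limit of stationary distributions. arXiv:2206.01827.

[17] L. Touzo and P. Le Doussal. 2023. Non-equilibrium phase transitions in active rank diffusions. arXiv:2308.06118.

[18] J. Vuckovic. 2026. Propagation of chaos for nonlinear Markov chains. arXiv:2602.07537.

[19] Z. Yang, H. Jin, Y. Tang, and G. Fan. 2024. Risk-aware constrained reinforcement learning with non-stationary policies. In *AAMAS*.

## A PROOFS

### A.1 Proof of Lemma 4.1 and a One-Step Estimate

The monotone coupling of two laws on $\mathbb R$ minimizes the expected $p$-th power distance. Applying this conditionally on $S'$ gives the inequality for $\mathrm{Sort}$. The claims about $\mathcal T$ and $\mathcal R$ follow.

Since $\mathcal R$ is continuous and positively homogeneous, $\mathcal K$ is a closed cone. Suppose $f$ lies on the segment between $k,k'\in\mathcal K$. Then $\|\mathcal Rf-k\|_2\le\|f-k\|_2$ and $\|\mathcal Rf-k'\|_2\le\|f-k'\|_2$. In a Hilbert space this forces $\mathcal Rf=f$, so $\mathcal K$ is convex. The claims about constants and clipping follow from (2). ∎

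We next show that the actual process approximately follows $\mathcal T$. For a profile $f$, let $F_f(x)$ be the vector with entries $\mathrm{Leb}\{\tau:f(s,\tau)\le x\}$. With $\odot$ denoting the entrywise product,
$$\|f-f'\|_1=\int_{\mathbb R}\big|\mu\odot(F_f(x)-F_{f'}(x))\big|_1\,dx.\tag{3}$$

For finite $N$, let $\eta_t$ be the empirical state distribution and $q_t(s,\cdot)$ the empirical quantile function of the costs in state $s$. For $N=\infty$, let $\eta_t=\mu_t$. Set $q_t(s,\cdot)=0$ when $\eta_t(s)=0$, and put $\kappa=\sqrt{|\mathcal S|/N}$. Conditionally on the history up to the ranking at time $t$, a uniformly chosen episode has $(s,\tau)\sim\eta_t\otimes\mathrm{Leb}$ and cost $q_t(s,\tau)$.

We use a *sampling bound*. If $N$ independent items each fall into at most one of $|\mathcal S|$ boxes, the vector of box frequencies deviates from its mean by at most $\kappa$ in expected $\ell^1$ norm. Indeed, each frequency has variance at most its mean divided by $N$, and Cauchy–Schwarz applies.

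Fix $x$. Let $w_\eta(s')$ be the probability that $S'=s'$ and $q_t(S,U)+c(S,A)\le x$ when $(S,U)\sim\eta\otimes\mathrm{Leb}$. Then:

- $w_\mu=\mu\odot F_{\mathcal Tq_t}(x)$ and $|w_{\eta_t}-w_\mu|_1\le|\eta_t-\mu|_1$;
- $\eta_{t+1}\odot F_{q_{t+1}}(x)$ has conditional mean $w_{\eta_t}$ and expected deviation at most $\kappa$;
- replacing $\eta_{t+1}$ by $\mu$ in that vector changes it by at most $|\eta_{t+1}-\mu|_1$.

Integrating over $x\in[0,t+1]$ and using (3) gives
$$\mathbb E\|q_{t+1}-\mathcal Tq_t\|_1\le(t+1)\big(\mathbb E|\eta_t-\mu|_1+\kappa+\mathbb E|\eta_{t+1}-\mu|_1\big).\tag{4}$$

### A.2 Proofs of Theorem 4.2 and Corollary 4.3

The projection $b\in\mathcal K$ is characterized by $\langle b,\bar c-b\rangle=0$ and $\langle k,\bar c-b\rangle\le0$ for all $k\in\mathcal K$. Since $|\bar c-b|\le1$, every profile $f$ satisfies
$$\langle f-tb,\bar c-b\rangle\le\operatorname{dist}(f,\mathcal K):=\inf_{k\in\mathcal K}\|f-k\|_1.\tag{5}$$

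Let $f_t=\mathcal T^t0$, so $0\le f_t\le t$. Nonexpansiveness gives $\|f_{t+1}-f_t\|_1\le\|f_1\|_1\le1$. Therefore $\|\mathcal R(f_t/t)-f_t/t\|_1\le2/t$. By Helly's theorem, the $[0,1]$-valued profiles form a compact subset of $L^1(\nu)$. Every limit point of $f_t/t$ is fixed by $\mathcal R$, so $\operatorname{dist}(f_t,\mathcal K)=o(t)$.

Since $(t+1)b=\mathrm{Sort}((t+1)b(S,U))$, Lemma 4.1 and (5) give
$$\begin{aligned}\|f_{t+1}-(t+1)b\|_2^2&\le\mathbb E\big[(f_t-tb)(S,U)+c(S,A)-b(S,U)\big]^2\\&\le\|f_t-tb\|_2^2+2\operatorname{dist}(f_t,\mathcal K)+1.\end{aligned}$$
Summing over $t$ yields $\|f_T/T-b\|_2\to0$.

The sequence $\mu_t-\mu=(\mu_0-\mu)P_{\bar\pi}^t$ tends to zero, and hence does so geometrically, by the Jordan form. For $N=\infty$, the right side of (4) is therefore summable. Nonexpansiveness gives $\sup_T\|q_T-f_T\|_1<\infty$. As $q_T/T$ and $b$ take values in $[0,1]$, we obtain
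$$\mathbb E|C_T/T-b(s_T,\tau_T)|^2\le\|q_T/T-b\|_1+|\mu_T-\mu|_1\to0.$$
The law of $b(s_T,\tau_T)$ tends to $\Lambda$ in total variation. This proves the theorem.

For the corollary, $\pm1\in\mathcal K$ gives $\langle b,1\rangle=y$. The stated criterion is the characterization of the projection applied to the constant $y$. Now let
$$\psi(s,\tau)=\sum_a\pi(a|s,\tau)h(s,a)-y-h(s).$$
For each $s$, this function is nonincreasing and has integral zero. Chebyshev's integral inequality gives $\langle k,\psi\rangle\le0$ for every profile $k$. For $k\in\mathcal K$, (2) gives $\mathbb E[k(S,U)(h(S')-h(S))]=0$. Hence $\langle k,\bar c-y\rangle=\langle k,\psi\rangle\le0$. ∎

### A.3 Proofs of Theorem 4.4 and Corollary 4.5

The map $G$ preserves order and mass, and it fixes the constant vectors $0$ and $1$. For any $u,u'$,
$$\mu\odot(Gu-Gu')=\big(\mu\odot(u-u')\big)P_\sigma.\tag{6}$$
Here $\sigma(\cdot|s)$ is the average of $\pi(\cdot|s,\tau)$ over $\tau$ between $u(s)$ and $u'(s)$. It is arbitrary when these coincide or $s\notin\mathcal S_+$.

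By (6) and Assumption 2.3, $G^H$ is a $\frac12$-contraction on the vectors of mass $m$, for the distance $|\mu\odot(u-u')|_1$. Thus $G$ has a unique fixed point of mass $m$, namely $M(m)=\lim_nG^n(m\mathbf 1)$. This formula shows that $M$ is nondecreasing. Consequently
$$|\mu\odot(M(m)-M(m'))|_1=|m-m'|,\tag{7}$$
so $M$ is continuous and $L$ is nondecreasing and 1-Lipschitz.

Profiles are monotone in $\tau$, so $F_{\mathcal Rf}(x)=GF_f(x)$. A profile $k$ whose law has distribution function $F$ therefore belongs to $\mathcal K$ exactly when
$$F_k(x)=M(F(x))\quad\text{for all }x.\tag{8}$$
In particular, $\mathcal K$ contains exactly one profile with each compactly supported law.

Suppose $k\in\mathcal K$ takes values in $[0,1]$ and its law has quantile function $\varphi$. Then $\|k\|_2^2=\int\varphi^2$, and
$$\langle k,\bar c\rangle=\int_0^1\langle\mathbf 1_{\{k>x\}},\bar c\rangle\,dx=\int_0^1\big(L(1)-L(F(x))\big)dx=\int_0^1\varphi L'.$$
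Minimizing $\|k-\bar c\|_2$ thus amounts to minimizing $\int(\varphi-L')^2$ over nondecreasing $\varphi$ with values in $[0,1]$. The $L^2$ projection of a function onto the nondecreasing functions is the derivative of the greatest convex minorant of its primitive [10]. Here that derivative takes values in $[0,1]$, so $Q=(\operatorname{conv}L)'$. This proves the theorem.

For a threshold policy, cut $[0,1]$ at the values of $m$ where a coordinate $M(m)(s)$ first reaches a threshold of state $s$. This gives at most $J+1$ intervals. On one of them, $[m_0,m_1]$, each coordinate stays in the closure of a single band. Let $\sigma$ be the rule formed by these bands. By (6), $\mu\odot(M(m)-M(m_0))$ is invariant for $P_\sigma$, so it equals $(m-m_0)\mu_\sigma$. Hence $L$ has slope $y_\sigma$ on this interval. This justifies the procedure of Sec. 4.2 and bounds the support of $\Lambda$.

Finally, put $Z_T=C_T/T$. Theorem 5.1, whose proof does not use this corollary, gives $\mathbb E\operatorname{dist}(Z_T,\operatorname{supp}\Lambda)^2=O(1/T)$. This is summable along $T=n^2$, so the distance tends to zero almost surely along the squares. Since $|Z_{T+1}-Z_T|\le1/(T+1)$, it tends to zero along all $T$. A sequence with vanishing increments that approaches a finite set converges. ∎

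### A.4 Proof of Theorem 5.1

Write $\theta_n=2^{-\lfloor n/H\rfloor}$. We use $\sum_{n\ge0}\theta_n=2H$, $\ \theta_i\theta_j\le2\theta_{i+j+1}$, and $\sum_n n^2\theta_n\lesssim H^3$.

**Step 1: the state distribution.** We have $\eta_{t+1}=\eta_tP_{\bar\pi}+z_{t+1}$, where $z_{t+1}$ has zero sum and conditional mean zero. The sampling bound gives $\mathbb E|z_{t+1}|_1\le\kappa$. Hence $\mathbb E\eta_t=\mu_t$, and the expected state-action frequencies are $\mu_t(s)\bar\pi(a|s)$. By symmetry among episodes, this proves the claim about rewards. Assumption 2.3 also gives
$$\mathbb E|\eta_t-\mu|_1\le\varepsilon_t:=2\theta_t+2H\kappa.$$
Set $\omega_t=\sum_{j<t}\theta_{t-1-j}\varepsilon_j$. Then $\omega_t\le4t\theta_t+4H^2\kappa$.

**Step 2: the cost profile stays near the cone.** For a bounded profile $f$, let $f^*$ be the element of $\mathcal K$ with the same law, and put $D(f)=\|f-f^*\|_1$. By (3), (7) and (8),
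$$\|f^*-f'^*\|_1=W_1(\mathrm{Law}f,\mathrm{Law}f')\le\|f-f'\|_1.\tag{9}$$
Thus $D$ is 2-Lipschitz. Since $\mathcal R$ preserves laws and is nonexpansive, $D(\mathcal Rf)\le D(f)$. The vectors $F_f(x)$ and $F_{f^*}(x)$ have equal mass for each $x$. The contraction of $G^H$ and (3) therefore give $D(\mathcal R^Hf)\le\frac12D(f)$.

For any sequence of bounded profiles $f_t$, it follows that
$$D(f_t)\le\theta_tD(f_0)+2\sum_{j<t}\theta_{t-1-j}\|f_{j+1}-\mathcal Rf_j\|_1.\tag{10}$$
To see this, use $\|f_t-\mathcal R^nf_{t-n}\|_1\le\sum_{j=t-n}^{t-1}\|f_{j+1}-\mathcal Rf_j\|_1$ with $n=\min(t,H)$, and induct on $t$.

By (4) and Lemma 4.1, $\mathbb E\|q_{j+1}-\mathcal Rq_j\|_1\le1+3(j+1)\varepsilon_j$. Since $q_0=0$, (10) yields
$$\mathbb ED(q_t)\le4H+6t\omega_t.\tag{11}$$

**Step 3: conserved labels.** For finite $N$, give the episodes the labels $Q(1/N),\dots,Q(N/N)$. Labels travel with the episodes. After each ranking, redistribute the labels within each state in the same order as the costs. Let $k_t$ be the resulting label profile, set to zero at empty states. For $N=\infty$, put $k_0(s,\cdot)=Q$, and let $k_{t+1}$ be the conditional quantile profile of $k_t(s_t,\tau_t)$ given $s_{t+1}$.

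In both cases, the law $\Lambda'$ of $k_t$ under $\eta_t\otimes\mathrm{Leb}$ never changes. This conservation is what keeps sampling errors from accumulating. It satisfies
$$W_2^2(\Lambda',\Lambda)\le W_1(\Lambda',\Lambda)\le1/N\le\kappa.$$

The argument for (4), with zero cost and $x\in[0,1]$, gives $\mathbb E\|k_{t+1}-\mathcal Rk_t\|_1\le3\varepsilon_t$. Hence $\mathbb ED(k_t)\le\theta_t+6\omega_t$ by (10). Since $b^*=b$, (9) gives $\|k_t^*-b\|_1\le|\eta_t-\mu|_1+\kappa$. Together,
$$\mathbb E\|k_t-b\|_1\le\theta_t+6\omega_t+\varepsilon_t+\kappa.\tag{12}$$

**Step 4: the energy estimate.** Let $\mathcal E_t=\sum_s\eta_t(s)\int_0^1(q_t-tk_t)^2d\tau$. Matching labels to costs monotonically cannot increase the squared discrepancy. Therefore
$$\mathbb E\mathcal E_{t+1}\le\mathbb E\mathcal E_t+2\,\mathbb E\sum_s\eta_t(s)\int_0^1(q_t-tk_t)(\bar c-k_t)\,d\tau+1.$$
Replacing $\eta_t$ by $\mu$ changes the sum by at most $t|\eta_t-\mu|_1$. Replacing $k_t$ by $b$ then changes it by at most $2t\|k_t-b\|_1$. What remains is $\langle q_t-tb,\bar c-b\rangle$, which is at most $D(q_t)$ by (5). Using (11) and (12),
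$$\mathbb E\mathcal E_{t+1}-\mathbb E\mathcal E_t\lesssim H+t^2\theta_t+tH^2\kappa.$$
Since $\mathcal E_0=0$, summation gives $\mathbb E\mathcal E_T\lesssim HT+H^3+H^2\kappa T^2$. Finally, pairing costs with labels shows $W_2^2(\Lambda_T^N,\Lambda')\le\mathcal E_T/T^2$, so $W_2^2(\Lambda_T^N,\Lambda)\le2\mathcal E_T/T^2+2\kappa$. ∎

### A.5 Proofs of Theorems 5.2 and 5.3

**Realizing a mixture.** Let $m\mapsto\rho_m\in\Gamma$ be measurable, with $\rho_m\cdot c$ nondecreasing. Write $\rho_m(s)$ for its state marginal, and put $\mu(s)=\int_0^1\rho_m(s)dm$. When $\mu(s)>0$, let $m_s(\cdot)$ be the quantile function of the density $m\mapsto\rho_m(s)/\mu(s)$, and define
$$\pi(a|s,\tau)=\rho_{m_s(\tau)}(s,a)\big/\rho_{m_s(\tau)}(s).$$
The denominator is positive for almost every $\tau$. Elsewhere, use any fixed action. With $u_m(s)=\int_0^m\rho_\ell(s)d\ell/\mu(s)$, a change of variables gives
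$$\mu(s)\int_0^{u_m(s)}\pi(a|s,\tau)\,d\tau=\int_0^m\rho_\ell(s,a)\,d\ell.$$

Taking $m=1$ shows that $\mu$ is the stationary law of $\bar\pi$. Since each $\rho_\ell$ is stationary, the same identity shows that $u_m$ is a fixed point of $G$ of mass $m$. Hence $L(m)=\int_0^m\rho_\ell\cdot c\,d\ell$, which is convex. By Theorem 4.4 and $\sum_t|\mu_t-\mu|_1\le4H$,
$$Q(m)=\rho_m\cdot c\ \text{ a.e.},\qquad\Big|\mathbb E^\pi R_T-T\int_0^1\rho_m\cdot r\,dm\Big|\le4H.\tag{13}$$
If $m\mapsto\rho_m$ is a step function, then $\pi$ is a threshold policy.

**Every policy is close to a mixture.** Under a history-dependent policy $\pi'$, let $\hat\rho$ be the empirical state-action frequencies over $t<T$. Then $R_T=T\hat\rho\cdot r$ and $C_T=T\hat\rho\cdot c$. Factor $\hat\rho(s,a)=\hat\eta(s)\hat\sigma(a|s)$, using a fixed action at unvisited states. We have
$$z:=\hat\eta-\hat\eta P_{\hat\sigma}=\frac1T\Big(\delta_{s_0}-\delta_{s_T}+\sum_{t<T}\big(\delta_{s_{t+1}}-p(\cdot|s_t,a_t)\big)\Big).$$
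The summands are martingale differences with expected squared Euclidean norm at most 1. Thus $(\mathbb E|z|_1^2)^{1/2}\le3\sqrt{|\mathcal S|/T}$. Also, $\hat\eta-\mu_{\hat\sigma}=\sum_{n\ge0}zP_{\hat\sigma}^n$ has norm at most $2H|z|_1$. So $\tilde\rho(s,a)=\mu_{\hat\sigma}(s)\hat\sigma(a|s)$ lies in $\Gamma$ and satisfies
$$\big(\mathbb E|\hat\rho-\tilde\rho|_1^2\big)^{1/2}\le\Delta:=6H\sqrt{|\mathcal S|/T}.\tag{14}$$

**Proof of Theorem 5.2.** The random vector $\tilde\rho$ takes finitely many values. Arrange them along $(0,1)$ in order of cost, on intervals whose lengths are their probabilities, and realize this mixture by a threshold policy $\pi$. By (13), (14) and Theorem 5.1, the quantity to be bounded is
$$\lesssim T\Delta+H+\sqrt{HT}+H^{3/2}.$$
This proves the claim for $T\ge H$. For $T<H$, the trivial bound $2T$ suffices. ∎

**Proof of Theorem 5.3.** The maximum defining $v_g$ is attained, by Helly's theorem. The function $v_g$ is concave and nondecreasing on $[y_-,\infty)$, and hence Lipschitz near $d$.

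Suppose $\pi'$ is feasible, and let $\varphi$ be the quantile function of $\tilde\rho\cdot c$. By (14), $\int g\varphi\le d+\|g\|_2\Delta$. Therefore
$$\mathbb ER_T/T\le\int_0^1V(\varphi)+\Delta\le v_g(d+\|g\|_2\Delta)+\Delta=v_g(d)+O(T^{-1/2}).$$

Conversely, let $\varphi$ attain $v_g(d-K/\sqrt T)$. Choose $\rho_m\in\Gamma$ with cost $\varphi(m)$ and reward $V(\varphi(m))$. Interpolating between maximizers at the breakpoints of $V$ makes this choice measurable. Realize this mixture by $\pi$. The bound in Theorem 5.1 is uniform over policies, so $\pi$ is feasible for a sufficiently large constant $K$ and all large $T$. By (13), its reward is at least $Tv_g(d)-O(\sqrt T)$.

Under a Markov policy, Assumption 2.3 bounds the covariance of the costs at times $i<j$ by $2\theta_{j-i-1}$. Hence $\operatorname{Var}C_T\lesssim HT$ and $\Phi_g[C_T]=\mathbb EC_T+O(\sqrt T)$, uniformly over such policies. The upper bound above, applied with $g\equiv1$ and threshold $d+O(T^{-1/2})$, limits their reward to $Tv_1(d)+O(\sqrt T)$. The construction above with a constant $\varphi$ attaining $v_1(d-K/\sqrt T)$ is a feasible stationary policy, and it gives the matching lower bound. ∎
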